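# Universal Codes for Arbitrary Drift Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and de Rooij bounded the regret of a kernel model for ordered experts, relative to the maximum likelihood kernel in an exponential family, by $t$ times a Kullback–Leibler divergence. We remove the exponential family and determine, up to logarithmic factors, the individual sequence cost of competing with all kernels at once. No assumptions are made about the experts or the data. For $k$ experts on a line or ring the rate is $\min\{k,(k^2V)^{1/3}\}$, where $V$ is the accumulated squared Hellinger distance between neighbouring experts. For a grid on a smooth one-parameter model the regret is therefore $O(t^{1/3}\log^2t)$ however fine the grid, whereas the bounds available from earlier work become linear in $t$. The exponent $1/3$ is optimal already for Bernoulli experts. In terms of the expected drift $\bar d$, the rate is $\min\{\bar d^{1/2},(\bar d^2V)^{1/5}\}$. Our codes are not efficient, and no efficient code can match them if learning parity with noise is hard.

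## I. Introduction

Try to learn the gait of a hare by watching it cross a field in fog. A survey of its pawprints would fill a notebook. But the watcher sees no pawprints, and a few pages will hold everything that can be made out. This paper counts the pages.

The hare is the best among a row of *experts*, each of which predicts the next outcome by a probability distribution. Predictions are scored by logarithmic loss, that is, by codelength. The *regret* of one strategy with respect to another is its excess codelength on the observed data $x^t$. In the kernel models of Koolen and de Rooij [1], the best expert performs a hidden random walk whose jumps are drawn from a *kernel* $\kappa$. Write $Q_\kappa(x^t)$ for the resulting probability of the data. Their central lemma on parameterised models [1, Lemma 3] yields the following Kernel ML Regret theorem [1, Theorem 16]. If $\{\kappa_\beta\}$ is an exponential family and $\hat\beta$ maximises the likelihood, then

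$$\ln\frac{Q_{\kappa_{\hat\beta}}(x^t)}{Q_{\kappa_\beta}(x^t)}\le t\,D(\kappa_{\hat\beta}\|\kappa_\beta).\tag{1}$$

For a family of small dimension, mixing over $\beta$ reduces the regret to order $\ln t$, as was done for switching rates in [2], [3]. However, the best kernel need not lie in any small family that we could name in advance.

Two lines of work give bounds with respect to *all* kernels. The first applies a universal code to the hidden jumps and transfers its regret to the data, as in the proof of [1, Theorem 12]. With $k$ experts this costs order $k\ln(t/k)$ when $k=o(t)$, and becomes linear in $t$ when $k$ is proportional to $t$ [4]. The second competes with each expert sequence separately. For a smooth model, a parameter path of length $P$ then costs $\tilde O(t^{1/3}P^{2/3})$ [5], [6], where the tilde hides logarithmic factors. This bound is independent of the grid, but it too becomes linear when the parameter keeps moving. Neither approach says whether sublinear regret is possible on a fine grid.

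There is also a general theory. Minimax regret is the logarithm of a Shtarkov sum [7], [8], and such sums have been bounded by chaining over covers of the predictive distributions [9]–[11]. Those covers are hard to obtain here, because a random walk need not forget its past and a small error in the kernel accumulates. For renewal processes, whose minimax regret has order $\sqrt t$ [12], the covers of [11] are in fact too large to give the right rate.

### A. Our Contribution

Our main result is Theorem 6. Divide the possible jumps into cells of width $w$, and let $V_t$ be the accumulated squared Hellinger distance between neighbouring experts. We construct a code whose regret with respect to every kernel is, apart from the cost of naming $w$ and the cells, at most

$$O(\log^2t)\cdot\bigl(\text{posterior expected number of distinct cells used}+(w-1)^2V_t\bigr).$$

This holds for all dyadic $w$ simultaneously. Where (1) charges for every transition, this bound charges once for every cell, at the resolution that is best in hindsight.

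For Bernoulli experts on a grid of size $k$, the minimax regret lies between constant multiples of $\min\{k,t^{1/3}\}$ and $\min\{k,t^{1/3}\}\log^2t$. If the posterior expected path length is $P$, the regret is also $\tilde O(1+t^{1/5}P^{2/5})$. This improves on the $\tilde O(1+t^{1/3}P^{2/3})$ obtained by averaging the pathwise bound of [6] over the posterior.

The proof chains over *smoothed priors on expert sequences*, and never compares the predictions of two kernel models directly. It borrows tools from differential privacy, mixture estimation and empirical process theory, which we credit where they are used. The results are information theoretic: the code is defined by backward induction, and constants are not optimised.

### B. Overview

Section II defines the models. Section III bounds the regret for kernels with a known support. Section IV removes this knowledge, derives the rates and proves the lower bounds. Section V shows that the result extends neither to arbitrary transition matrices nor, under a standard assumption, to efficient codes.

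## II. Kernel Models and Neighbouring Experts

Outcomes lie in a countable set $\mathcal X$, and the experts are the integers. In round $i$, each expert $\xi$ announces a distribution $P_{\xi,i}$ on $\mathcal X$. A strategy $U$ then announces its own distribution, and $x_i$ is revealed. We write $U(x^t)$ for the product of the probabilities that $U$ assigned to $x_1,\dots,x_t$.

A *kernel* $\kappa$ is a probability distribution on $\mathbb Z$. An *interpolator* $C$ is a distribution on sequences $\sigma\in\{\mathsf n,\mathsf s\}^\infty$ with $\sigma_1=\mathsf s$. Given $\sigma\sim C$, let the jumps $\delta_i$ be independent, with law $\kappa$ if $\sigma_i=\mathsf s$ and equal to $0$ otherwise. Put $\xi_i=\delta_1+\dots+\delta_i$ and

$$Q_\kappa(x^t)=\mathrm E\prod_{i=1}^tP_{\xi_i,i}(x_i).$$

The *plain* kernel model of (1) always switches, and other choices of $C$ give the interpolations of [1, Corollary 14]. Our upper bounds hold for every fixed $C$, which is known to the strategy. Our lower bounds concern the plain model.

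We measure the disagreement between neighbouring experts by

$$\eta_i^2=\sup_\xi\sum_x\Bigl(\sqrt{P_{\xi+1,i}(x)}-\sqrt{P_{\xi,i}(x)}\Bigr)^2,\qquad V_t=\sum_{i=1}^t\eta_i^2.$$

Since $V_t\le2t$ always, this involves no assumption. For a width $w=2^J$, *cell* $a$ is the set $\{aw,\dots,aw+w-1\}$. The letter $c$ denotes absolute constants, which may differ between statements.

**Example 1 (Rings and Lines).** A *ring* of $k$ experts is a family with period $k$ in $\xi$. A *line* of $k$ experts has only the experts $0,\dots,k-1$, and prior mass that leaves this range is dropped, as in [1]. Appending a mirror image turns the line into a ring of $2k$ experts. This leaves $V_t$ unchanged and can only increase $Q_\kappa(x^t)$, so upper bounds for rings carry over to lines. □

**Example 2 (Bernoulli Experts).** Let $\mathcal X=\{0,1\}$ and $P_{\xi,i}(1)=\sin^2(\pi\xi/2k)$. This is a ring of $2k$ experts with $\eta_i\le\pi/2k$, so $(2k)^2V_t\le\pi^2t$. Likewise, $k^2V_t=O(t)$ for a uniform grid on any model with parameter in $[0,1]$ that is Lipschitz in Hellinger distance. □

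## III. Regret Bounds

In this section we fix a horizon $T=2^{L-1}$, where $L\ge1$ is an integer, and a budget $V$. An *environment* is a rule that gives the experts' predictions in round $i$ as a function of $x^{i-1}$, such that $V_T\le V$ on every outcome sequence.

Our first lemma allows us to analyse one environment at a time, although the strategy does not know which one it faces. It is a version with a budget of the contextual Shtarkov theorem of Liu, Attias and Roy [8].

**Lemma 1 (Black Box Experts).** *Let $\mathcal K$ be a set of kernels with $\sum_{x^T}\sup_{\kappa\in\mathcal K}Q_\kappa(x^T)\le Z<\infty$ in every environment. Then there is a strategy $U$ with $Q_\kappa(x^t)\le Z\,U(x^t)$ whenever $\kappa\in\mathcal K$, $t\le T$ and $V_t\le V$.*

*Proof.* Let $H$ be a history of $t$ rounds of expert predictions and outcomes, with $V_t\le V$. Define $\Phi(H)$ as the supremum of $\sum_{x_{t+1},\dots,x_T}\sup_{\kappa\in\mathcal K} Q_\kappa(x^T)$ over all rules for continuing the experts' predictions within the budget. Such rules exist, since all experts may agree from now on. Moving the supremum over $\kappa$ outside the sum shows that $\Phi(H)\ge\sup_{\kappa\in\mathcal K} Q_\kappa(x^t)$. Also $\Phi(\emptyset)\le Z$.

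Suppose that $t<T$ and that the next predictions $P$ respect the budget. Continuations can be chosen separately for each outcome, so $\sum_x\Phi(H,P,x)\le\Phi(H)$. If $\Phi(H)>0$, let $U$ give each $x$ probability at least $\Phi(H,P,x)/\Phi(H)$. In all other situations let it predict arbitrarily. By induction, $Z\,U(x^t)\ge\Phi(H)$. ∎

### A. Smoothing the Prior

We extend the prior on expert sequences to any finite measure $\nu$ on $\mathbb R$. Put $\nu_{\mathsf s}=\nu$, and let $\nu_{\mathsf n}$ be the unit mass at $0$. Define $\omega_\nu$ as the image of $\bigotimes_{i\le T}\nu_{\sigma_i}$ under partial summation, averaged over $\sigma\sim C$. This is a measure on $\mathbb R^T$. If $\nu$ has mass $|\nu|\ge1$, then $|\omega_\nu|\le|\nu|^T$.

We need noise that blurs every jump but keeps the whole path nearly in place. Independent noise on the jumps would accumulate like $\sqrt T$. The same difficulty arises in private continual counting [13], and we use the square root factorisation applied there by Fichtenberger, Henzinger and Upadhyay [14].

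Let $b_n=\binom{2n}n4^{-n}$, and let $B$ be the lower triangular $T\times T$ matrix with entries $B_{il}=b_{i-l}$. Since $\sum_nb_nz^n=(1-z)^{-1/2}$, the matrix $B^2$ performs partial summation. From $b_{n+1}/b_n=(2n+1)/(2n+2)$ we obtain $b_n^2\le1/(2n+1)$ by induction. Hence every row and column of $B$ has squared norm at most $1+\ln T\le L$.

For $h\ge0$, let $\gamma_h$ be the law of $h\sqrt L\,Bg$, where $g$ is standard normal in $\mathbb R^T$. Its coordinates have variance at most $h^2L^2$, and $\gamma_h*\gamma_{h'}=\gamma_{\sqrt{h^2+h'^2}}$. We write $\phi_h$ for the law $N(0,h^2)$ on $\mathbb R$, and also for its density when $h>0$.

**Lemma 2 (Smoothed Paths).** *Let $h>0$. If $\nu*\phi_h\le\nu'*\phi_h$, then $\omega_\nu*\gamma_h\le\omega_{\nu'}*\gamma_h$.*

*Proof.* It suffices to consider a fixed $\sigma$. The noisy path equals $Bo$, where $o=B\delta+h\sqrt L\,g$. So it suffices to compare the two densities of $o$. Up to a common constant, these are the integrals of

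$$f(\delta)=\exp\bigl(-\|o-B\delta\|^2/(2h^2L)\bigr)$$

against the two product measures.

With the other coordinates fixed, $f$ is a positive multiple of $\phi_s(m-\delta_i)$ for some $m$, where $s^2=h^2L/\|Be_i\|^2\ge h^2$. Convolving the hypothesis with $\phi_{\sqrt{s^2-h^2}}$ gives $(\nu*\phi_s)(m)\le(\nu'*\phi_s)(m)$. Thus replacing $\nu$ by $\nu'$ in coordinate $i$ cannot decrease the integral. Do this in turn for each $i$ with $\sigma_i=\mathsf s$. ∎

Now let $S$ be a union of $K$ cells of width $w=2^J$, with $1\le K\le T$, and let $\mathcal K_S$ be the set of kernels supported on $S$. For $0\le j\le J$ put

$$w_j=2^{-j}w,\qquad L_j=L+j,\qquad h_j=w_j/\sqrt L\ \text{ for }j<J,\qquad h_J=0.$$

After smoothing, few kernels are needed to dominate all others. The proof uses the moment matching technique for Gaussian mixtures [15], [16].

**Lemma 3 (Smoothed Kernels).** *For each $0\le j\le J$ there are a finite set $\mathcal N_j\subseteq\mathcal K_S$, a map $r_j:\mathcal K_S\to\mathcal N_j$ and a measure $\rho_j$ on $\mathbb R$ such that, for all $\kappa\in\mathcal K_S$,*

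$$\kappa*\phi_{h_j}\le(r_j\kappa+\rho_j)*\phi_{h_j},\qquad|\rho_j|\le2^{-j}/T,\qquad\ln|\mathcal N_j|\le25\cdot2^jKL_j^2.$$

*Proof.* Let $M=6L_j$, and split $S$ into $2^jK$ cells of width $w_j$. For the cell with left endpoint $u$, define

$$m_{u,n}(\kappa)=\sum_{u\le\delta<u+w_j}\kappa(\delta)\Bigl(\frac{\delta-u}{w_j}\Bigr)^n\in[0,1].$$

Partition $[0,1]$ into $2^M$ equal intervals. Classify kernels by the intervals containing $m_{u,n}$, for all $u$ and $0\le n<M$. Let $\mathcal N_j$ contain one kernel from each nonempty class, and let $r_j$ map each kernel to its representative. Then $\ln|\mathcal N_j|\le2^jKM^2\ln2$, which gives the last claim.

For $j=J$ the cells are singletons, so $\kappa(u)\le r_J\kappa(u)+2^{-M}$. We take $\rho_J$ to be $2^{-M}$ times counting measure on $S$.

For $j<J$, write $h=h_j$, fix $y\in\mathbb R$, and consider the entire function

$$\phi_h(y-u-w_jz)=\sum_{n\ge0}a_nz^n.$$

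On the circle $|z|=2$ we have $\operatorname{Re}\bigl[(y-u-w_jz)^2\bigr]\ge(y-u)^2/2-4w_j^2$. Cauchy's estimate therefore gives

$$|a_n|\le2^{-n}\sqrt2\,e^{2L}\phi_{\sqrt2h}(y-u).$$

The cell contributes $\sum_na_nm_{u,n}(\kappa)$ to $(\kappa*\phi_h)(y)$. Since $\sum_{n<M}2^{-n}2^{-M}+\sum_{n\ge M}2^{-n}\le4\cdot2^{-M}$, the contributions for $\kappa$ and $r_j\kappa$ differ by at most $6e^{2L}2^{-M}\phi_{\sqrt2h}(y-u)$. The first claim thus holds with

$$\rho_j=6e^{2L}2^{-M}\sum_uN(u,h^2).$$

In both cases $T|\rho_j|\le6\cdot2^{3L-M+j}T^2=\tfrac32\,2^{-L-5j}\le2^{-j}$. ∎

### B. Inflating the Experts

Noise replaces each expert by a nearby one. We will need high moments of the resulting likelihood ratio, and Hellinger distance does not control these. We therefore raise each expert's probabilities wherever a nearby expert's are much larger, in the spirit of truncation in bracketing arguments [17]. Suppressing the round, define for integers $\alpha\ge1$ and $R\ge0$

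$$P^{\alpha,R}_\xi(x)=\max\Bigl\{P_\xi(x),\ \frac\alpha{\alpha+1}\max_{|\zeta-\xi|\le R}P_\zeta(x)\Bigr\}.$$

Note that $P_\xi^{\alpha,0}=P_\xi$. Below, a term $p^\alpha q^{1-\alpha}$ with $p=0$ counts as zero.

**Lemma 4 (Inflated Experts).** *Let $p=P^{\alpha',R'}_{\xi'}$ and $q=P^{\alpha,R}_\xi$, where $|\xi-\xi'|+R'\le R$ and $\alpha'\le4\alpha$. Then $p\le2q$, and*

$$\sum_xp(x)^\alpha q(x)^{1-\alpha}\le\exp(49\alpha^2R^2\eta^2).$$

*Proof.* Let $o(x)$ be the maximum minus the minimum of $\sqrt{P_\zeta(x)}$ over $|\zeta-\xi|\le R$. It is at most a sum of $2R$ absolute differences between neighbours. Minkowski's inequality gives $\sum_xo(x)^2\le4R^2\eta^2$.

On this window, $P_\zeta\le(\sqrt{P_\xi}+o)^2\le(1+1/\alpha)(P_\xi+\alpha o^2)$. Hence $q\le P_\xi+\alpha o^2$, and $1\le|q|\le1+4\alpha R^2\eta^2$. The same argument applied to $p$ gives $|p|\le1+16\alpha R^2\eta^2$.

The window of $p$ is contained in that of $q$. Therefore $p\le(1+1/\alpha)q\le2q$ and $|\sqrt p-\sqrt q|\le o$. Where $q>0$, it follows that $(p-q)^2/q\le(1+\sqrt2)^2o^2\le6o^2$.

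For $0\le u\le1+1/\alpha$, Taylor's theorem gives $u^\alpha\le1+\alpha(u-1)+\frac e2\alpha^2(u-1)^2$. Taking $u=p/q$, multiplying by $q$ and summing, we obtain

$$\sum_xp^\alpha q^{1-\alpha}\le\alpha|p|-(\alpha-1)|q|+12e\,\alpha^2R^2\eta^2\le1+49\alpha^2R^2\eta^2.\qquad∎$$

### C. Kernels with Known Support

We now add the noise in stages, from fine to coarse. At each stage Lemma 2 merges kernels into fewer representatives, and Lemma 4 bounds the price.

**Theorem 5 (Regret w.r.t. a Known Support).** *In every environment,*

$$\ln\sum_{x^T}\sup_{\kappa\in\mathcal K_S}Q_\kappa(x^T)\le cL^2\bigl(K+(w-1)^2V\bigr).$$

*Proof.* Put

$$\lambda_j=3^j,\qquad\alpha_j=\frac{3\lambda_j-1}2,\qquad\Delta_j=2w_jL_j,\qquad R_j=\sum_{l=j}^{J-1}\Delta_l.$$

These are integers, with $\alpha_{j+1}\le4\alpha_j$, $R_J=0$ and $R_j\le8w_jL_j$. For $y\in\mathbb R^T$ and $\kappa\in\mathcal N_j$, define

$$P^{(j)}_y(x^T)=\prod_{i=1}^TP^{\alpha_j,R_j}_{\lfloor y_i\rfloor,i}(x_i),\qquad\mu_{j,\kappa}=\omega_{\kappa+\rho_j+\dots+\rho_J}*\gamma_{h_j},\qquad q_{j,\kappa}=\int P^{(j)}_y\,\mu_{j,\kappa}(dy).$$

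Each $\mu_{j,\kappa}$ has mass at most $(1+2/T)^T\le e^2$.

Arrange the pairs $(j,\kappa)$ in a forest in which the parent of $(j+1,\kappa')$ is $(j,r_j\kappa')$. Call the nodes at level $J$ *terminal*. By Lemma 3 with $h_J=0$, every $\kappa\in\mathcal K_S$ satisfies $Q_\kappa\le q_{J,r_J\kappa}$. It therefore suffices to bound the sum over $x^T$ of the maximum over terminal nodes.

*Step 1: one edge.* Let $\mu,q$ belong to a node at level $j$, and let $\mu',q'$ belong to one of its children. Lemmas 3 and 2 give

$$\mu\ge\mu'*\gamma_s,\qquad\text{where }s^2=h_j^2-h_{j+1}^2.$$

Under $\gamma_s$, each coordinate has variance at most $w_j^2L$. The probability that some coordinate exceeds $\Delta_j$ in absolute value is thus at most

$$2T\exp(-2L_j^2/L)\le2^Le^{-2L-2j}\le2^{-j-1}.$$

Let $\tilde\gamma$ be $\gamma_s$ conditioned on the complementary event. Since $1-2^{-j-1}\ge\exp(-2^{-j})$, we have

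$$q\ge\exp(-2^{-j})\iint P^{(j)}_{y+z}\,\mu'(dy)\,\tilde\gamma(dz),\qquad q'=\iint P^{(j+1)}_y\,\mu'(dy)\,\tilde\gamma(dz).$$

In these integrals $|\lfloor y_i+z_i\rfloor-\lfloor y_i\rfloor|\le\Delta_j=R_j-R_{j+1}$, so Lemma 4 applies in every round. Its first claim shows that $q'(x^T)>0$ implies $q(x^T)>0$. Its second claim gives, with $\alpha=\alpha_j$,

$$\sum_{x^T}\bigl(P^{(j+1)}_y\bigr)^\alpha\bigl(P^{(j)}_{y+z}\bigr)^{1-\alpha}\le\exp(49\alpha^2R_j^2V).$$

To see this, divide the $i$th factor of the summand by $\exp(49\alpha^2R_j^2\eta_i^2)$, which depends only on $x^{i-1}$. Summing out $x_T,\dots,x_1$ in turn gives at most $1$, and $\sum_i\eta_i^2\le V$ on every sequence.

Hölder's inequality, in the form $(\int f)^\alpha(\int g)^{1-\alpha}\le\int f^\alpha g^{1-\alpha}$, now yields

$$\ln\sum_{x^T}(q')^{\alpha_j}q^{1-\alpha_j}\le\varepsilon_j:=2+2^{-j}\alpha_j+49\alpha_j^2R_j^2V.\tag{2}$$

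*Step 2: the chain.* Let $F_{j,\kappa}$ be the pointwise maximum of $q_{J,\cdot}$ over the terminal nodes in the subtree of $(j,\kappa)$, or zero if there are none. By Step 1, $F_{j,\kappa}>0$ implies $q_{j,\kappa}>0$. Define

$$G_j=\max_{\kappa\in\mathcal N_j}\sum_{x^T}F_{j,\kappa}^{\lambda_j}\,q_{j,\kappa}^{1-\lambda_j}.$$

Then $G_J\le e^2$, and the sum in the theorem is at most $|\mathcal N_0|G_0$.

For a node at level $j$ with function $q$, and a child with functions $F',q'$, we have

$$(F')^{\lambda_j}q^{1-\lambda_j}=\Bigl((F')^{\lambda_{j+1}}(q')^{1-\lambda_{j+1}}\Bigr)^{1/3}\Bigl((q')^{\alpha_j}q^{1-\alpha_j}\Bigr)^{2/3}.$$

Sum over $x^T$ and apply Hölder's inequality, as in the weak triangle inequality for Rényi divergences [18]. Bounding the maximum over children by their sum and using (2), we get

$$G_j\le|\mathcal N_{j+1}|\,G_{j+1}^{1/3}\,e^{2\varepsilon_j/3}.$$

Consequently,

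$$\ln(|\mathcal N_0|G_0)\le2+\ln|\mathcal N_0|+\sum_{j<J}3^{-j}\bigl(\ln|\mathcal N_{j+1}|+\varepsilon_j\bigr).$$

Using Lemma 3, $\alpha_j\le\frac32 3^j$, $R_j\le8w2^{-j}L_j$ and $L_j\le(j+1)L$, the $j$th summand is at most

$$c(j+2)^2L^2\Bigl(\bigl(\tfrac23\bigr)^jK+\bigl(\tfrac34\bigr)^jw^2V\Bigr).$$

Both series converge. Finally, the sum over $j$ is empty if $w=1$, and otherwise $w\le2(w-1)$. ∎

Since the series converge, the number of levels $J$ does not appear in the bound. This is why refining the grid of experts will cost nothing.

## IV. Learning the Kernel

### A. A Universal Kernel Code

Theorem 5 requires the horizon, the budget and the support in advance. We remove all three by mixing. As in [1, Lemma 3], the resulting bound is an expectation under the posterior of the reference model.

Let $W$ be the posterior distribution of $(\sigma^t,\delta^t)$ given $x^t$ under $Q_\kappa$. Define the set of cells used by

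$$A_w=\{\lfloor\delta_i/w\rfloor:\ i\le t,\ \sigma_i=\mathsf s\}.$$

From now on, bounds at time $t$ use $L=1+\lceil\log_2t\rceil$.

**Theorem 6 (Regret w.r.t. All Kernels).** *Fix an interpolator $C$ and weights $\tau(J)\ge0$ with $\sum_{J\ge0}\tau(J)\le1$. There is a strategy $U$ with the following property. For all $t\ge1$, all expert predictions and data $x^t$, every kernel $\kappa$ with $Q_\kappa(x^t)>0$, and every width $w=2^J$,*

$$\ln\frac{Q_\kappa(x^t)}{U(x^t)}\le cL^2\Bigl(\mathrm E_W|A_w|+(w-1)^2V_t\Bigr)+4\,\mathrm E_W\sum_{a\in A_w}\ln(|a|+2)-\ln\tau(J).$$

*Proof.* Consider tuples $\theta=(L',J,v,A)$ consisting of integers $L',v\ge1$ and $J\ge0$, and a set $A\subset\mathbb Z$ with $1\le|A|\le2^{L'-1}$. Let $S_A$ be the union of the cells of width $w=2^J$ indexed by $A$.

Let $U_\theta$ be the strategy that Lemma 1 and Theorem 5 provide for $\mathcal K_{S_A}$, horizon $2^{L'-1}$ and budget $v/(w-1)^2$. If $w=1$, use instead the budget $2^{L'}$, which is never exceeded. Within its horizon and budget, $U_\theta$ has regret at most $cL'^2(|A|+v)$ with respect to $\mathcal K_{S_A}$.

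Put $p(A)=\frac13\prod_{a\in A}(|a|+2)^{-2}$. These weights sum to at most one, since

$$\prod_{a\in\mathbb Z}\bigl(1+(|a|+2)^{-2}\bigr)\le\exp(\pi^2/3-9/4)<3.$$

Let $U$ be the Bayesian mixture of the $U_\theta$ with prior proportional to $2^{-L'-v}\tau(J)p(A)$. Normalising can only increase these weights.

Now fix $t$, the data, $\kappa$ and $J$, and put $v=1+\lfloor(w-1)^2V_t\rfloor$. Let $A$ be a value of $A_w$ with posterior probability $W(A)>0$. Then $1\le|A|\le t$, and the conditional kernel $\kappa_A=\kappa(\cdot\mid S_A)$ is at least $\kappa$ on $S_A$. With $\theta=(L,J,v,A)$, it follows that

$$W(A)\,Q_\kappa(x^t)=Q_\kappa(x^t,\ A_w=A)\le Q_{\kappa_A}(x^t)\le e^{cL^2(|A|+v)}\,U_\theta(x^t).$$

Keeping only the term $\theta$ in the mixture gives

$$\ln\frac{Q_\kappa(x^t)}{U(x^t)}\le cL^2(|A|+v)+(L+v)\ln2-\ln\tau(J)-\ln p(A)-\ln W(A).$$

Average this over $A$ under $W$. By Gibbs' inequality, $\mathrm E_W[-\ln W(A_w)]\le\mathrm E_W[-\ln p(A_w)]$. Substituting the definitions of $p$ and $v$, and absorbing constants by $|A_w|\ge1$, gives the result. ∎

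The theorem applies in particular to the maximum likelihood kernel of any family, exponential or not. It requires no lower bound on the kernel's probabilities and no mixing condition. Moreover, the equal mixture of $U$ and $Q_{\kappa_\beta}$ satisfies both (1) and Theorem 6 up to an additive $\ln2$, so the earlier guarantee can be retained.

### B. Rings and Lines

**Corollary 7 (Ring and Line Regret).** *For a ring or line of $k$ experts there is a strategy $U$ such that, for all $t$, expert predictions and data,*

$$\sup_\kappa\ln\frac{Q_\kappa(x^t)}{U(x^t)}\le cL^2\Bigl(1+\min\bigl\{k,\ (k^2V_t)^{1/3}\bigr\}\Bigr).$$

*Proof.* By Example 1 it suffices to treat rings. Reducing jumps modulo $k$ leaves $Q_\kappa$ unchanged, so assume that $\kappa$ is supported on $\{0,\dots,k-1\}$. Use Theorem 6 with $\tau(J)=(\lfloor\log_2k\rfloor-J+2)^{-2}$ for $2^J\le k$, and $\tau(J)=0$ otherwise.

For $w\le k$ put $K=\lceil k/w\rceil$. Then $|A_w|\le K$ and $-\ln\tau(J)\le2K$. Since $\ln(1+u)/u$ is decreasing,

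$$\sum_{a\in A_w}\ln(|a|+2)\le\min\{t,K\}\ln(K+1)\le K\ln(t+1)\le KL.$$

The regret is therefore at most $cL^2(k/w+(w-1)^2V_t)$.

If $V_t\ge k$, take $w=1$. Otherwise take the largest power of two not exceeding $\min\{k,(k/V_t)^{1/3}\}$. Then $k/w\le2\max\{1,(k^2V_t)^{1/3}\}$ and $w^2V_t\le(k^2V_t)^{1/3}\le k$. ∎

For unrelated experts this is the usual parametric rate, up to a logarithm. For the grids of Example 2 it is $O(t^{1/3}L^2)$, uniformly in $k$.

### C. Parameter Drift

On the infinite line we measure complexity, as in [1], by the total drift $d=\sum_{i\le t}|\delta_i|$. Let $\bar d=\mathrm E_W[d]$.

**Corollary 8 (Drift Regret).** *There is a strategy $U$ such that, for all $t$, expert predictions, data, and kernels with $Q_\kappa(x^t)>0$,*

$$\ln\frac{Q_\kappa(x^t)}{U(x^t)}\le c\bigl(L^2+\ln(\bar d+3)\bigr)\Bigl(1+\min\bigl\{\bar d^{1/2},\ (\bar d^2V_t)^{1/5}\bigr\}\Bigr).$$

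*Proof.* Assume $\bar d<\infty$, and use Theorem 6 with $\tau(J)=(J+2)^{-2}$. Put $z=d/w$ and $\bar z=\bar d/w$.

Choose one jump from each cell in $A_w$ and sort these jumps by absolute value. Their absolute values are at least $0,0,w,w,2w,2w,\dots$ Summing shows that $|A_w|\le2+2\sqrt z$. Also $|a|\le z+1$ for each $a\in A_w$. By the Cauchy–Schwarz inequality and the concavity of $\ln^2(z+3)$,

$$\mathrm E_W|A_w|\le\sqrt{8+8\bar z},\qquad\mathrm E_W\sum_{a\in A_w}\ln(|a|+2)\le\sqrt{8+8\bar z}\,\ln(\bar z+3).$$

If $\bar d\le1$ or $V_t\ge\bar d^{1/2}$, take $w=1$. Otherwise take the largest power of two not exceeding $\min\{\bar d,(\bar d/V_t^2)^{1/5}\}$. Then $\sqrt{\bar z}\le\sqrt2\max\{1,(\bar d^2V_t)^{1/5}\}$ and $w^2V_t\le(\bar d^2V_t)^{1/5}\le\bar d^{1/2}$. In both cases $-\ln\tau(J)\le c\ln(\bar d+3)$. ∎

In Example 2 the expected length of the parameter path is at most of order $P=\bar d/k$. The regret is then $\tilde O(1+t^{1/5}P^{2/5})$, as announced.

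### D. Lower Bounds

We first show that neither corollary can be improved by more than its logarithmic factor.

**Theorem 9 (General Lower Bound).** *Let $m\ge1$, $k\ge3m$ and $|\mathcal X|\ge3m$. There is a ring of $k$ experts with $V_m\le89m^3/k^2$ on which every strategy, for some data $x^m$, has regret at least $m$ with respect to a kernel with $\bar d\le mk$.*

*Proof.* Label $3m$ outcomes by the residues modulo $3m$, and put $w=\lfloor k/3m\rfloor\ge k/6m$. For $0\le a<3m$ and $0\le r<w$, let expert $aw+r$ give probability $\cos^2(\pi r/2w)$ to outcome $a$, and the rest to outcome $a+1$. The remaining experts copy expert $0$. Then $\eta_i\le\pi/2w\le3\pi m/k$, which gives the bound on $V_m$.

Any strategy assigns probability at most $(3m)^{-m}$ to some $x^m\in\{0,\dots,3m-1\}^m$. The path $\xi_i=wx_i$ gives these data probability one. The empirical distribution of its $m$ jumps is a kernel under which the path has probability at least $m^{-m}$. The regret is thus at least $m\ln3$. All jumps of this kernel are smaller than $k$ in absolute value, so $\bar d\le mk$. ∎

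If all experts predict one outcome with certainty after round $m$, and that outcome occurs, then $V_t$ stays fixed and the regret does not decrease. Hence, for infinite $\mathcal X$, the minimax regret on a ring with horizon $t$ and budget $V$ is at least

$$\bigl\lfloor\min\{t,\ k/3,\ (k^2V/89)^{1/3}\}\bigr\rfloor.$$

This matches Corollary 7 whenever the minimum there is at most $t$.

Similarly, given a drift budget $d$, take $m=\lfloor\min\{(d/3)^{1/2},(d^2V/356)^{1/5}\}\rfloor$ and, if $m\ge1$, $k=\lfloor d/m\rfloor$. The theorem then gives regret $m$ at time $m$, with $\bar d\le d$ and $V_m\le V$. This matches Corollary 8.

These experts were built for the purpose. The next theorem shows that the exponent $1/3$ is also correct for ordinary coin flips. The difficult kernels jump rarely, so that the data reveal both the time and the size of each jump.

**Theorem 10 (Bernoulli Minimax Regret).** *For the experts of Example 2,*

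$$\Bigl\lfloor\frac{\min\{k,t^{1/3}\}}{1440}\Bigr\rfloor\le\inf_U\max_{x^t}\sup_\kappa\ln\frac{Q_\kappa(x^t)}{U(x^t)}\le cL^2\min\{k,t^{1/3}\}.$$

*Proof.* The upper bound is Corollary 7. Let $m$ be the left-hand side, and assume $m\ge1$. Put $N=240m$ and $\ell=\lfloor t/2m\rfloor$. Then $k\ge6N$ and $\ell\ge t/4m\ge512N^2$.

Call the experts $\lceil k/6\rceil+j\lfloor k/6N\rfloor$, for $0\le j<N$, *low*. Call their reflections under $\xi\mapsto k-\xi$ *high*. The low experts lie in $[k/6,k/3]$. On this interval the success probability $\sin^2(\pi\xi/2k)$ is at most $1/4$ and has derivative at least $\pi/4k$. So high experts have success probability at least $3/4$, and the success probabilities of all $2N$ experts are more than $1/(16N)$ apart.

Divide the first $2\ell m$ rounds into $m$ blocks of length $2\ell$. Consider paths that start from $0$ and, in each block, keep their previous value for $s\in\{0,\dots,\ell-1\}$ rounds and then jump once. They jump to a high expert in odd blocks and to a low expert in even blocks, and stay constant after the last block. There are $(\ell N)^m$ such paths. Under the empirical distribution of its own jumps, each has probability at least

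$$t^{-m}(1-m/t)^{t-m}\ge(et)^{-m}.$$

For each path, let $E$ be the set of data that satisfy two conditions in every block:

1. Over the first half of the block, the partial sums of $2x_i-1$, indexed by $0,\dots,\ell$, have a unique minimum at $s$ in odd blocks, and a unique maximum at $s$ in even blocks.
2. In the second half, the frequency of ones differs from the current expert's success probability by less than $1/(32N)$.

These conditions determine the path, so the sets $E$ are disjoint.

Now draw the data from the experts along the path. A simple random walk with upward probability at least $3/4$ stays strictly above its starting point forever with probability at least $1/2$. Applying this forwards and backwards from $s$, with signs reversed in even blocks, shows that condition 1 has probability at least $1/4$. By Chebyshev's inequality, condition 2 fails with probability at most $256N^2/\ell\le1/2$. By independence, $E$ has probability at least $8^{-m}$. Therefore

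$$\sum_{x^t}\sup_\kappa Q_\kappa(x^t)\ge\Bigl(\frac{\ell N}{8et}\Bigr)^m\ge\Bigl(\frac{7.5}e\Bigr)^m\ge e^m.$$

Since $\sum_{x^t}U(x^t)=1$, every strategy has regret at least $m$ on some sequence. ∎

## V. Extensions and Their Limits

One might hope to enlarge the reference class further, or to compute the code efficiently. We consider these in turn.

### A. Arbitrary Transition Matrices

The result [1, Lemma 3] also covers unconstrained Markov transitions between experts. For that class no sublinear bound can hold uniformly in the grid.

Take the experts of Example 2 with $k\ge3t$. Given $x^t$, let $\xi_i=i$ if $x_i=0$, and $\xi_i=k-i$ otherwise. This path never visits an expert twice, so some deterministic transition matrix produces it. It gives the data probability at least $(3/4)^t$. Every strategy therefore has worst-case regret at least $t\ln(3/2)$. So the assumption that the law of a jump does not depend on its starting point cannot simply be dropped.

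### B. Running Time

The *learning parity with noise* (LPN) assumption concerns samples $(a_j,\ a_j\cdot s+e_j)$. Here $s,a_1,a_2,\dots$ are uniform in $\mathbb F_2^n$, the $e_j$ are Bernoulli$(1/10)$, and all are independent. The assumption is that no randomised polynomial time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage. Hiding a parity in a hidden Markov model is an idea of Mossel and Roch [19]. We show that a kernel model is enough to do so.

**Theorem 11 (Hardness of Learning the Kernel).** *Assume LPN, and fix $\beta,\epsilon>0$. No strategy for rings of $k$ experts, with $|\mathcal X|=k$, runs in time polynomial in $k$ and $t$ and guarantees regret $O(k^\beta t^{1-\epsilon})$ with respect to all kernels.*

*Proof.* Suppose that $U$ is such a strategy. Let $k=2(2n+1)$, and identify both the ring and $\mathcal X$ with $\mathbb Z_{2n+1}\times\mathbb Z_2$. Expert $(u,p)$ predicts with certainty that the first component of the outcome is $u$. In rounds divisible by $n^2$, it predicts that the second component is $p$ with probability $9/10$. In other rounds it predicts with certainty that the second component is $0$.

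Given $m$ samples, we construct $m$ blocks of $n^2$ rounds, so that $t=n^2m$. Choose $m$ to be a power of $n$ so large that the regret bound is at most $m/10$ for large $n$.

In block $j$, draw an index $l\in\{1,\dots,n\}$ uniformly for each round. Then draw a bit $b$ for each round, uniformly subject to the following constraint: for each $l$, the bits of the rounds with index $l$ sum to the $l$th coordinate of $a_j-a_{j-1}$, where $a_0=0$. If some index does not occur, draw the bits without constraint. This happens in some block with probability at most $mne^{-n}$.

In each round, advance the first component of the outcome, initially $0$, by $2l-b$. Let the second component be the $j$th label at the end of block $j$, and $0$ elsewhere. The differences $a_j-a_{j-1}$ are independent and uniform, so the pairs $(l,b)$ are too.

If the labels are uniform, the data are uniform on a set of $(2n)^t2^m$ sequences. The event

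$$U(x^t)\ge(2n)^{-t}(0.6)^m\tag{3}$$

then has probability at most $(1.2)^{-m}$.

If the labels are noisy parities, let $\kappa$ be uniform on the $2n$ jumps $(2l-b,\ bs_l)$. Provided that every index occurs in every block, the path given by the drawn pairs has second component $a_j\cdot s$ at the end of block $j$. The noise has entropy below $0.4$ nats. By the law of large numbers, $Q_\kappa(x^t)\ge(2n)^{-t}e^{-0.4m}$ with probability tending to one. The regret bound then implies (3), since $e^{-1/2}>0.6$.

Testing (3) thus distinguishes the two cases in polynomial time, contradicting LPN. ∎

The regret in Corollary 7 is $O(k\log^2t)$. Under LPN, therefore, no polynomial time strategy attains it for all experts.

## VI. Conclusion

We have replaced the exponential family in the Kernel ML Regret theorem by the class of all kernels, and the charge per transition by a charge per cell of jumps. The resulting rates are optimal up to logarithmic factors, both in the number of experts and in the drift. In particular, a Bernoulli parameter that follows a random walk with an entirely unknown jump distribution can be coded with regret $O(t^{1/3}\log^2t)$ on every sequence and every grid.

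We have not determined the exact logarithmic factors. It also remains open whether efficient codes with comparable regret exist for particular experts, such as the Bernoulli family.
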